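# Multi-step Greedy Reinforcement Learning with a Convergence Exponent Quadratic in the Prediction Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reinforcement learning can supply the terminal cost with which a model predictive controller (MPC) of short horizon $N$ acts optimally. The price is the number of MPC problems solved during training. With the multi-step greedy update of Yang and Lucia, one sweep of MPC computations over the state space reduces the error by the factor $\gamma^N$, where $\gamma$ is the discount factor. This paper shows that, under the same assumptions and with the same expected number of MPC computations per sweep, the exponent $N$ can be raised arbitrarily close to $N(N+1)/2$. The states are processed in random batches, and the cost-to-go is stored at every predicted state. The result is nearly sharp: in a class of schemes that contains both updates, no scheme has a worst-case exponent above $N(N+3)/2$, and no deterministic scheme has one above $N$.

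**Keywords:** Reinforcement learning, Model predictive control, Nonlinear system, Convergence rate

## 1. INTRODUCTION

Reinforcement learning (RL) and model predictive control (MPC) are two ways of solving an infinite-horizon optimal control problem. MPC handles constraints directly, but it loses performance when its horizon is short. RL can recover this loss by learning the optimal value function, which then serves as the terminal cost. Every training target requires an MPC computation, so the number of these computations determines the cost of learning.

Yang and Lucia (2021) use the optimal MPC cost at the successor state as the target. For deterministic systems with an exact model, they prove that a sweep over all states contracts the error by $\gamma^N$. Their update is an instance of the $hm$-policy iteration of Efroni et al. (2019), who obtain the same exponent for finite stochastic problems and arbitrary initial values. Later work on lookahead covers function approximation (Winnicki et al., 2021) and updates along sampled trajectories (Winnicki and Srikant, 2023). To our knowledge, the exponents proved for such methods on general time-invariant systems are linear in $N$. If the effort of an MPC computation also grows linearly with $N$, these guarantees show no net benefit from a longer horizon.

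For finite-horizon problems, Efroni et al. (2020) save a further factor $N$ by storing values only at every $N$-th time step. The time index tells them which states can be skipped. A time-invariant system offers no such index.

In this paper, we obtain a saving of this order for every deterministic system. Theorem 1 raises the exponent from $N$ to almost $N(N+1)/2$, using the same fixed-horizon MPC problem after a one-time initialization. Theorem 2 shows that, for a broad class of schemes, the leading term $N^2/2$ is the best possible and requires randomization.

Several ingredients have earlier sources. Updating the interior nodes of a search appears in Veness et al. (2009), and terminal costs built from stored trajectories are the basis of learning MPC (Rosolia and Borrelli, 2018). Ullman and Yannakakis (1991) exploit the fact that a sparse random set meets a long path at short intervals. Bannister and Eppstein (2012) speed up the Bellman–Ford algorithm by a constant factor with a random order, and Eppstein (2023) proves lower bounds for relaxation orders by hiding a random path. The observation that connects these ideas here is that storing the predicted trajectory preserves a descent inequality. This inequality lets a fixed-horizon MPC profit from a recent update anywhere inside its horizon.

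As in the theorem of Yang and Lucia, the model and the representation of the value function are taken to be exact.

## 2. BACKGROUND

This section fixes the notation and states the result to be improved.

### 2.1 Deterministic decision process

Let $\mathcal X$ be a set of states, finite or infinite. At $x\in\mathcal X$, an input $a$ from the set $\mathcal A(x)$ of feasible inputs leads to $f(x,a)\in\mathcal X$ at cost $l(x,a)$. The cost is bounded and $0<\gamma<1$. Time-varying problems are included by making time part of the state. All value functions are bounded, and $\|\cdot\|$ is the supremum norm.

### 2.2 Concepts and notations

(1) **Bellman operators:** For a policy $\pi$, let

$$
\begin{aligned}
\mathcal T^\pi V(x)&=l(x,\pi(x))+\gamma V(f(x,\pi(x))),\\
\mathcal TV(x)&=\inf_{a\in\mathcal A(x)}\{l(x,a)+\gamma V(f(x,a))\}.
\end{aligned}
$$

Both are monotone $\gamma$-contractions. Their fixed points are the closed-loop cost $V^\pi$ and the optimal cost $V^*$ (Bertsekas and Tsitsiklis, 1996).

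(2) **Descent inequality:** If $\mathcal TV\le V$, monotonicity gives

$$
V\ge\mathcal TV\ge\mathcal T^2V\ge\dots\ge V^*. \tag{1}
$$

(3) **Optimal successor:** Fix a policy $\pi^*$ with $\mathcal T^{\pi^*}V^*=V^*$ and write $\sigma x=f(x,\pi^*(x))$. The map $\sigma$ is used only in the analysis. Since $\mathcal T^jV\le(\mathcal T^{\pi^*})^jV$,

$$
\mathcal T^jV(x)-V^*(x)\le\gamma^j\,(V-V^*)(\sigma^jx). \tag{2}
$$

(4) **Sweep:** One sweep is the effort of solving, on average, one MPC problem per state. With $n$ states, it amounts to $n$ MPC computations in expectation.

### 2.3 Multi-step greedy value iteration

Let $\pi_V$ be the MPC policy with horizon $N$ and terminal cost $V$. The operator of Yang and Lucia is $\mathcal T^vV=\mathcal T^{\pi_V}\mathcal T^NV$. If MPC results are reused, one application costs one sweep. Their Theorem 2 and its proof show that, starting from $V_{\rm init}$ with $\mathcal TV_{\rm init}\le V_{\rm init}$,

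$$
\|(\mathcal T^v)^kV_{\rm init}-V^*\|\le\gamma^{Nk}\,\|V_{\rm init}-V^*\|. \tag{3}
$$

They also show that $V^*$ is the unique fixed point and that the MPC with this terminal cost is optimal.

## 3. MPC PROBLEM FORMULATION

At state $x$ and with terminal cost $V$, the MPC problem is

$$
\begin{aligned}
\min_{z,u}\quad&\sum_{j=0}^{N-1}\gamma^jl(z_j,u_j)+\gamma^NV(z_N)\\
\text{s.t.}\quad&z_0=x,\quad z_{j+1}=f(z_j,u_j),\quad u_j\in\mathcal A(z_j).
\end{aligned} \tag{4}
$$

Its optimal value is $\mathcal T^NV(x)$, and its first input is $\pi_V(x)$. We call a minimizer a *plan*. The *tail costs* of a plan are

$$
v_N=V(z_N),\qquad v_j=l(z_j,u_j)+\gamma v_{j+1}, \tag{5}
$$

so that $v_0=\mathcal T^NV(x)$. They require no further optimization.

The initialization uses a periodic variant of (4), with a horizon $q\le N$, no terminal cost and the constraint $z_q=x$. If this problem is feasible with optimal value $c$, we start the recursion in (5) from $v_q=c/(1-\gamma^q)$. Then $v_0=v_q$ is the cost of repeating the loop forever. Infeasible periodic problems are skipped.

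## 4. PROPOSED APPROACH

### 4.1 Update description

Given a batch $\mathcal S\subseteq\mathcal X$, we solve (4) at every $x\in\mathcal S$. Let $z^x_j$ and $v^x_j$ be the predicted states and tail costs. Each predicted state keeps the smallest value offered to it:

$$
\mathcal T^{\mathcal S}V(y)=\inf\Big(\{V(y)\}\cup\{v_j^x:\ x\in\mathcal S,\ 0\le j<N,\ z_j^x=y\}\Big). \tag{6}
$$

Periodic plans are stored in the same way, with $q$ in place of $N$. The method has an integer parameter $M\ge1$ and starts from a function $V_{\rm init}$.

**Step 1 (performed once).** For $q=\lceil N/2\rceil,\dots,N-1$, solve the periodic problem at every state and store the plans. Call the result $V_0$.

**Step 2.** For $s=1,2,\dots$, put each state into $\mathcal S_s$ with probability $1/M$, independently over states and stages, and set $V_s=\mathcal T^{\mathcal S_s}V_{s-1}$.

Step 1 costs $\lfloor N/2\rfloor$ sweeps. In Step 2, every $M$ stages cost one sweep.

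### 4.2 Optimality and rate of the proposed update

**Assumption 1.** *The model is exact, and $\mathcal X$ is control invariant, so that every $\mathcal A(x)$ is nonempty. The minima in the Bellman equation for $V^*$ and in the feasible MPC problems are attained.*

Attainment is implicit in Yang and Lucia (2021) and is automatic for finite input sets.

**Assumption 2.** *$\mathcal TV_{\rm init}\le V_{\rm init}$.*

Any bounded guess $V$ satisfies Assumption 2 after adding a constant of at least $\sup(\mathcal TV-V)/(1-\gamma)$. This shift is standard (Efroni et al., 2019).

We write $D=\|V_{\rm init}-V^*\|$ and define the exponent

$$
\nu=M\sum_{i=1}^N\Big(1-\big(1-\tfrac1M\big)^i\Big). \tag{7}
$$

For $M=1$ it equals $N$. The inequalities $ip-\binom i2p^2\le1-(1-p)^i\le ip$, with $p=1/M$, give

$$
\frac{N(N+1)}2\Big(1-\frac{N-1}{3M}\Big)\le\nu\le\frac{N(N+1)}2. \tag{8}
$$

Increasing $M$ therefore brings $\nu$ arbitrarily close to $N(N+1)/2$, at no additional cost per sweep.

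**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For any batches, $V^*\le V_s\le V_{s-1}$ and $\mathcal TV_s\le V_s$. If $\mathcal S_{r+1}\cup\dots\cup\mathcal S_s=\mathcal X$, then $\|V_s-V^*\|\le\gamma^N\|V_r-V^*\|$. Among the functions with $\mathcal TV\le V$, the only fixed point of $\mathcal T^{\mathcal X}$ is $V^*$, and its MPC policy is optimal.*

*(b) For $k\ge1$ and $\delta\in(0,1)$, let*

$$
L(k,\delta)=N+\nu k-\sqrt{2N\nu k\ln(1/\delta)}.
$$

*For every $x$, the function $V=V_{kM}$ obtained after $k$ sweeps of Step 2 satisfies, with probability at least $1-\delta$,*

$$
0\le V^{\pi_V}(x)-V^*(x)\le\mathcal T^NV(x)-V^*(x)\le\gamma^{L(k,\delta)}D. \tag{9}
$$

*If there are $n$ states, one further sweep gives, with probability at least $1-\delta$,*

$$
\|\mathcal T^{\mathcal X}V-V^*\|\le\gamma^{L(k,\delta/n)}D. \tag{10}
$$

*(c) For every $x$, almost surely,*

$$
\limsup_{k\to\infty}\big(V_{kM}(x)-V^*(x)\big)^{1/k}\le\gamma^{\nu}.
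$$

*For finite $\mathcal X$, the same holds for $\|V_{kM}-V^*\|$.*

**Proof.** First, we show that storing plans preserves the descent inequality. Let $\mathcal TV\le V$ and $V'=\mathcal T^{\mathcal S}V$.

By (1), every plan has $v_N\ge V^*(z_N)$. Backward induction with the Bellman equation gives $v_j\ge V^*(z_j)$ for all $j$. Hence $V^*\le V'\le V$.

Every plan also satisfies $V'(z_j)\le v_j$ for $0\le j\le N$, by (6) for $j<N$ and by $V'\le V$ for $j=N$. For $j<N$, it follows that

$$
\mathcal TV'(z_j)\le l(z_j,u_j)+\gamma V'(z_{j+1})\le v_j.
$$

In addition, $\mathcal TV'\le\mathcal TV\le V$. Thus $\mathcal TV'(y)$ is a lower bound of the set in (6), which proves $\mathcal TV'\le V'$.

The argument also applies to periodic plans. There, $v_q\ge V^*(z_q)$ because $v_q$ is the cost of a feasible infinite trajectory, and $V'(z_q)=V'(z_0)\le v_0=v_q$.

All iterates therefore satisfy the descent inequality, decrease with $s$, and lie between $V^*$ and $V_{\rm init}$. Taking $j=0$ in (6) gives

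$$
V_s(y)\le\mathcal T^NV_{s-1}(y)\qquad\text{for }y\in\mathcal S_s. \tag{11}
$$

If the batches $r+1,\dots,s$ cover $\mathcal X$, then $V^*\le V_s\le\mathcal T^NV_r$, which yields the contraction in (a). A fixed point of $\mathcal T^{\mathcal X}$ with $\mathcal TV\le V$ must then equal $V^*$. Conversely, $V^*\le V'\le V$ shows that $V^*$ is fixed.

For any $V$ with $\mathcal TV\le V$, (1) implies

$$
\mathcal T^{\pi_V}\mathcal T^NV\le\mathcal T^{\pi_V}\mathcal T^{N-1}V=\mathcal T^NV.
$$

Iterating $\mathcal T^{\pi_V}$ gives $V^{\pi_V}\le\mathcal T^NV$. This completes (a) and proves the first two inequalities in (9).

Next, we derive a recursion for the error $E_s=\mathcal T^NV_s-V^*\ge0$. Because the descent inequality is preserved, (1) and (2) give, for every $j\in\{1,\dots,N\}$,

$$
E_s(x)\le\mathcal T^jV_s(x)-V^*(x)\le\gamma^j(V_s-V^*)(\sigma^jx). \tag{12}
$$

Together with (11), this yields

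$$
E_s(x)\le\gamma^jE_{s-1}(\sigma^jx)\qquad\text{if }\sigma^jx\in\mathcal S_s. \tag{13}
$$

For $j=0$, the inequality in (13) holds without any condition, since $V_s\le V_{s-1}$.

Now we deal with short cycles. Step 1 ensures the following property:

$$
\text{every cycle of }\sigma\text{ of length less than }N\text{ contains a state where }V_0=V^*. \tag{14}
$$

To see this, let $y$ lie on a cycle of length $p<N$. One of the horizons $q\in\{\lceil N/2\rceil,\dots,N-1\}$ is a multiple of $p$. Following $\pi^*$ is feasible for that periodic problem and costs $(1-\gamma^q)V^*(y)$. Hence $V_0(y)\le V^*(y)$, and equality follows.

Call $x$ *settled* if $\sigma x,\dots,\sigma^Nx$ are not all distinct. These states then include an entire cycle of length less than $N$. By (12) and (14), $E_s(x)=0$ for every settled $x$ and every $s$.

We can now prove (b) by reading the stages backwards. Put $K=kM$ and $x_K=x$. For $s=K,\dots,1$, define $J_s$ as follows and set $x_{s-1}=\sigma^{J_s}x_s$:

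- If $x_s$ is settled, let $J_s=N$.
- Otherwise, let $J_s$ be the largest $j\in\{1,\dots,N\}$ with $\sigma^jx_s\in\mathcal S_s$, or $0$ if there is none.

In both cases $E_s(x_s)\le\gamma^{J_s}E_{s-1}(x_{s-1})$. Let $Z=J_1+\dots+J_K$. Using (12) with $s=0$ and $j=N$, we obtain

$$
E_K(x)\le\gamma^ZE_0(\sigma^Zx)\le\gamma^{N+Z}(V_0-V^*)(\sigma^{N+Z}x)\le\gamma^{N+Z}D. \tag{15}
$$

The variable $Z$ depends on finitely many draws, so it is measurable for any $\mathcal X$.

The state $x_s$ is determined by the batches after stage $s$, which are independent of $\mathcal S_s$. Condition on those batches. If $x_s$ is not settled, its $N$ successors are distinct, so

$$
\Pr(J_s\ge j)=1-(1-1/M)^{N-j+1},\qquad 1\le j\le N.
$$

The conditional mean of $J_s$ is then $\nu/M$. In the settled case it is $N\ge\nu/M$.

For $0\le\theta\le1/N$, we have $e^{-\theta J_s}\le1-\theta(1-\theta N/2)J_s$, since $e^{-w}\le1-w+w^2/2$ for $w\ge0$ and $J_s^2\le NJ_s$. Successive conditioning gives

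$$
\mathbb E\,e^{-\theta Z}\le\exp\big(-\theta(1-\theta N/2)\,\nu k\big).
$$

For $0<w\le\nu k$, Markov's inequality with $\theta=w/(N\nu k)$ yields

$$
\Pr(Z<\nu k-w)\le\exp\Big(-\frac{w^2}{2N\nu k}\Big). \tag{16}
$$

For $w>\nu k$, the left side is zero. Equations (15) and (16) prove (9). A union bound and $V^*\le\mathcal T^{\mathcal X}V\le\mathcal T^NV$ give (10).

Finally, we prove (c). Taking $\delta=k^{-2}$ in (9), the Borel–Cantelli lemma gives $E_{kM}(x)\le\gamma^{\nu k-o(k)}D$ almost surely. The probability that $x$ is never drawn in the last $r=\lceil\sqrt k\rceil$ of the $k$ sweeps is at most $e^{-r}$, which is summable in $k$. By (11), almost surely and for all large $k$,

$$
V_{kM}(x)-V^*(x)\le E_{(k-r)M}(x).
$$

Since $r=o(k)$, the claim follows. □

For $M=1$, part (a) recovers the rate (3). The two guarantees can also be had together, because the proof remains valid for enlarged batches if $J_s$ is defined from the drawn states alone. Adding all missed states to the last batch of each sweep costs at most $1/e$ of a sweep. The bound $\gamma^{Nk}D$ then holds with certainty and uniformly on $\mathcal X$, in addition to (b) and (c).

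For long horizons, Step 1 can be shortened by randomization.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $n$ states. Let $\varepsilon,\delta\in(0,1)$, $\Lambda=\ln(2n/\delta)$ and $M=N$. Replace Step 1 by $\lceil2\Lambda\rceil$ sweeps in which each state draws its period $q$ independently and uniformly from $\{1,\dots,N\}$. With probability at least $1-\delta$, a terminal cost with $\|V-V^*\|\le\varepsilon D$ is obtained after a total of at most*

$$
3+8\Lambda+\frac{6\ln(1/\varepsilon)}{N^2(1-\gamma)}
$$

*sweeps.*

**Proof.** Consider a cycle of $\sigma$ of length $p<N$. Each of its $p$ states draws a multiple of $p$ with probability $\lfloor N/p\rfloor/N\ge1/(2p)$. One sweep thus misses the cycle with probability at most $e^{-1/2}$. There are at most $n$ cycles, so (14) fails with probability at most $\delta/2$. When it holds, the proof of Theorem 1 applies unchanged.

By (8), $\nu\ge N^2/3$. The inequality of arithmetic and geometric means gives $L(k,\delta/(2n))\ge\nu k/2-N\Lambda$. Put $H=\ln(1/\varepsilon)/(1-\gamma)$ and $k=\lceil2(H+N\Lambda)/\nu\rceil$. By (10), the error is at most $\gamma^HD\le\varepsilon D$, except with probability $\delta/2$. The total $\lceil2\Lambda\rceil+k+1$ is within the stated bound. □

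### 4.3 Limits of further improvement

One might hope to do better by choosing states adaptively, or by evaluating all stored plans exactly. The following class allows both.

A *plan-based scheme* knows $\mathcal X$, $\gamma$ and $V_{\rm init}$, and it learns about $f$ and $l$ only from the plans returned by the solver. At any moment, let $\underline V(x)$ be the infimum of the costs of paths from $x$ that use only transitions from earlier plans. A path may be infinite, or it may stop, possibly at once, and pay the discounted value of $V_{\rm init}$.

For each computation, the scheme chooses an initial state and a horizon of at most $N$. It also chooses either the periodic variant or a terminal cost with

$$
\underline V\le V\le V_{\rm init}. \tag{17}
$$

Its output must satisfy (17) as well. All choices may be random and may depend on all earlier results.

Under Assumption 2, this class contains the proposed method, the update $\mathcal T^v$, and lookahead policy iteration in the form of Efroni et al. (2019) with any number of evaluation steps. Their iterates decrease and are built from costs along returned plans.

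**Theorem 2.** *Fix $\gamma$, $N$ and $k\ge1$, and let $n$ be sufficiently large. There is a family of $n$-state systems satisfying Assumptions 1 and 2, with $D>0$, such that:*

*(a) Every plan-based scheme that solves at most $kn$ MPC problems in expectation has, on some system of the family, an output with*

$$
\mathbb E\|V-V^*\|\ge\tfrac14\,\gamma^{kN(N+3)/2}D.
$$

*(b) Every deterministic plan-based scheme that solves at most $kn$ MPC problems has, on some system of the family, an output with*

$$
\|V-V^*\|\ge\tfrac12\,\gamma^{kN}D.
$$

**Proof.** First, we construct the family. Let $\bar\nu=N(N+3)/2$. Choose an integer $m>(k+1)N$ with $\gamma^m\le\gamma^{\bar\nu k}/4$, and put $\kappa=(1-\gamma)\gamma^m/2$.

The states are $0,\dots,n-1$. A system is specified by a hidden sequence $y_1,\dots,y_m$ of distinct nonzero states. The state $y_0=0$ is absorbing at zero cost. Every other state has two inputs:

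- The first input stays in place at cost $1-\gamma$.
- The second costs $1-\gamma+\kappa$. It leads from $y_i$ to $y_{i-1}$ and stays in place elsewhere.

The solver breaks ties lexicographically in the inputs.

Let $V_{\rm init}(0)=0$ and $V_{\rm init}=1$ elsewhere. The first input shows that Assumption 2 holds. At nonzero states $V^*\ge1-\gamma$, so $D\le\gamma$. Following the hidden path gives

$$
V^*(y_i)\le1-\gamma^i+\frac{\kappa}{1-\gamma}\le1-\frac{\gamma^i}2. \tag{18}
$$

In particular $D>0$, and by symmetry $D$ is the same for all sequences.

Next, we track what the scheme can discover. Let $x_t$ be the initial state of computation $t$, and let $F_0=0$. If $x_t=y_i$ with $F_{t-1}<i\le F_{t-1}+N$, put $F_t=i$. Otherwise put $F_t=F_{t-1}$.

We claim that if $x_t\notin\{y_0,\dots,y_{F_t}\}$, the returned plan uses only the first input. Suppose this is true before time $t$. A plan from $y_i$ visits only $y_0,\dots,y_i$, so no earlier plan has left a state outside $\{y_0,\dots,y_{F_{t-1}}\}$. By (17), the terminal cost equals $1$ at all such states.

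Now $x_t$ is either off the hidden path or equal to some $y_i$ with $i>F_{t-1}+N$. It can therefore reach only states with terminal cost $1$. Using the first input throughout costs exactly $1$, and every other plan costs more. The same plan is the cheapest periodic one. This proves the claim by induction.

Let $T$ be the number of computations. If $F_T<m$, the same reasoning shows that the output equals $1$ at $y_{F_T+1}$. By (18) and $D\le\gamma$,

$$
\|V-V^*\|\ge\tfrac12\gamma^{F_T}D\qquad\text{whenever }F_T<m. \tag{19}
$$

To prove (a), draw the hidden sequence uniformly. Let $\mathcal H_t$ consist of the random seed of the scheme, the indices $F_1,\dots,F_t$ and the states $y_1,\dots,y_{F_t}$. By the claim, $\mathcal H_{t-1}$ determines all earlier plans. It therefore determines whether $t\le T$ and, if so, the state $x_t$.

For $F_{t-1}<i\le m$, let $a_{t,i}$ be the number of $s<t$ with $i\le F_{s-1}+N$. Given $\mathcal H_{t-1}$ and all other entries of the sequence, $y_i$ is uniform on the nonzero states that differ from those entries and from these $x_s$. There are at least $n-m-a_{t,i}$ such states. Hence

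$$
(n-m-a_{t,i})\Pr(y_i=x_t\mid\mathcal H_{t-1})\le1,
$$

which is also true when the first factor is not positive.

Multiply by $i-F_{t-1}$ and sum over $F_{t-1}<i\le\min\{F_{t-1}+N,m\}$. Write $\Delta_t=F_t-F_{t-1}$ and $a_t=\#\{s<t:F_t\le F_{s-1}+N\}$. On the event $t\le T$, we get

$$
(n-m)\,\mathbb E[\Delta_t\mid\mathcal H_{t-1}]\le\frac{N(N+1)}2+\mathbb E[a_t\Delta_t\mid\mathcal H_{t-1}]. \tag{20}
$$

Since $F_t$ is nondecreasing, each inner sum below telescopes to at most $N$:

$$
\sum_{t\le T}a_t\Delta_t=\sum_{s<T}\ \sum_{\substack{s<t\le T\\F_t\le F_{s-1}+N}}\Delta_t\le NT.
$$

Summing (20) thus gives $(n-m)\,\mathbb EF_T\le\bar\nu\,\mathbb ET\le\bar\nu kn$. By (19) and Jensen's inequality,

$$
\mathbb E\|V-V^*\|\ge\frac D2\big(\mathbb E\gamma^{F_T}-\gamma^m\big)\ge\frac D2\big(\gamma^{\bar\nu kn/(n-m)}-\gamma^m\big).
$$

For large $n$, this is at least $\gamma^{\bar\nu k}D/4$. Some hidden sequence has an expected error no smaller than this average, which proves (a).

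To prove (b), take $n$ so large that $kn\le(k+1)(n-m)$. Divide the computations into blocks $b=0,\dots,k$ of length at most $n-m$. We fix the hidden sequence block by block.

Suppose that $y_1,\dots,y_{bN}$ have been fixed so that, for every completion of the sequence, the earlier blocks run identically and $F_t\le bN$ at the start of block $b$. Simulate this block. Answer computations at $y_0,\dots,y_{bN}$ correctly, and answer all others with the plan that uses only the first input.

At least $m-1-bN\ge N$ nonzero states are neither fixed nor used as initial states in this block. Choose $y_{bN+1},\dots,y_{(b+1)N}$ among them. For every completion, induction over the computations of the block shows that $F_t$ stays at most $bN$ and, by the claim, that the simulated answers are correct.

After the last block, $F_T\le kN<m$, and (19) proves (b). □

Theorem 2 concerns plan-based schemes only. It makes no statement about methods that probe the solver with terminal costs outside (17).

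## 5. NUMERICAL COMPARISON

We evaluate the guarantees for a system with $n=10^6$ states and $\gamma=0.999$. The error is to be reduced by a factor of $1000$ at every state, which requires an exponent of about $6904.3$. For the proposed method we use (8) and (10) with $M=100N$ and $\delta=0.01$.

The entries of Table 1 are computed from the bounds and hold for every system of this size. They are not simulation results.

**Table 1.** Number of sweeps that guarantees the required accuracy

| $N$ | 6 | 10 | 20 | 40 |
|---|---|---|---|---|
| Bound (3) | 1151 | 691 | 346 | 173 |
| Proposed, Step 2 | 395 | 159 | 46 | 14 |
| Proposed, including Step 1 and the final sweep | **399** | **165** | **57** | **35** |

At $N=6$, the horizon used by Yang and Lucia, the guaranteed effort drops by a factor of almost three. The table counts MPC computations. Those within a batch can run in parallel, but the batches must be processed in sequence.

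## 6. CONCLUSION

Storing the whole predicted trajectory and processing the states in random batches improves the convergence factor of multi-step greedy learning from $\gamma^N$ to essentially $\gamma^{N(N+1)/2}$ per sweep. The improvement applies for every $N\ge2$ and needs no additional structure in the dynamics. It holds with high probability, pointwise on arbitrary state sets and uniformly on finite ones. Among plan-based schemes, the leading term of the exponent is optimal and cannot be reached deterministically.

The gap between $N(N+1)/2$ and $N(N+3)/2$ remains open. So does the question of how much of the gain survives stochastic dynamics, model errors or a parametric terminal cost.
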